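# The Exact Almost Sure Sampling Region for Distributed Sensing under Sparse Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $J$ sensors that observe an unknown real source of length $N$ through unknown sparse circular filters. Each sensor sends fixed, noiseless linear measurements to a decoder, which must recover the sensor signals almost surely, whatever the supports of the filters. We determine the achievable numbers of measurements exactly, for all $N$, $J$ and sparsity levels. For two signals linked by a $K$-sparse filter with $K\le N-2$, it is necessary and sufficient to take $K+1$ measurements per sensor and $N+K+1$ in total. This improves the bound of Hormati, Roy, Lu and Vetterli for odd $K$ and proves it optimal for even $K$. With three or more sensors, the region can depend on the divisors of $N$. For their two-sensor model we also give explicit matrices that attain the whole region, with a decoder using polynomially many exact real arithmetic operations.

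## 1. Introduction

Suppose that several receivers pick up one source, each through a few propagation paths. The receivers cannot communicate with each other, and receiver $j$ forwards $M_j$ fixed linear measurements of its signal. We ask which tuples $(M_1,\dots,M_J)$ let a decoder recover all the signals almost surely.

Hormati, Roy, Lu and Vetterli [1] (see also the journal account [2]) posed this question for $x_1\in\mathbb R^N$ and $x_2=h\circledast x_1$, with $h$ an unknown $K$-sparse filter. Proposition 2 of [1] states that

$$M_1,M_2\ge\min\{K+r,N\},\qquad M_1+M_2\ge\min\{N+K+r,2N\}\tag{1}$$

is sufficient, where $r=1+(K\bmod 2)$. Counting degrees of freedom gives necessity only with $r=0$. We show that the exact region is (1) with $r=1$, and we obtain this as one case of a formula for any number of sensors.

The formula has one inequality per set of sensors, like the Slepian–Wolf region [3]. Baron et al. [4] gave bounds of this type for jointly sparse signals, with a gap of one measurement per sensor. Their model is linear once the supports are fixed, whereas ours is bilinear. For a single encoder and an algebraic signal set, one measurement more than the dimension suffices almost everywhere [5, 6]. Our achievability proof adapts that dimension count. The case of equality depends on the model; Xu [7] treats it for complex phase retrieval by a compactness argument.

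Related work on multichannel blind deconvolution aims to identify the filters. Mulleti, Lee and Eldar [8] show, for linear convolution and under coprimeness and nonvanishing assumptions, that two $L$-sparse filters need between $2L$ and $2L^2$ Fourier samples per channel in the worst case. Li, Lee and Bresler [9] prove identifiability from full outputs under conditions that exclude periodic joint supports. Our region covers all supports, and nearly periodic ones determine its shape.

Section 2 defines the model. Section 3 proves the region, using an exact formula for the ambiguity left by a set of sensors and a parity argument that excludes the boundary. Section 4 gives a two-sensor decoder that works throughout the region; the polynomial-time method of [1] needs $2K+1$ in place of $K+1$. Section 5 applies the formula to sensor arrays.

## 2. The Correlation Model

Vectors are indexed by $\mathbb Z_N$. We write circular convolution as a product, $gh=g\circledast h$, with the unit impulse $e$ as identity. A vector $g$ is invertible exactly when its DFT $\hat g$ has no zero. Fix sparsities $1\le K_j\le N$ for $j\in[J]=\{1,\dots,J\}$.

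**Definition 1 (Correlation Model).** The set $\mathcal X$ consists of all $x=(x_1,\dots,x_J)$ such that

$$x_j=s\,h_j,\qquad s,h_j\in\mathbb R^N,\qquad \|h_j\|_0=K_j.$$

The model of [1] is the case $J=2$, $(K_1,K_2)=(1,K)$. Indeed, $x_1$ is then a scaled shift of $s$, and $x_2=hx_1$ with the $K$-sparse filter $h=h_1^{-1}h_2$. Null sets correspond under this change of parameters.

A *pattern* is a tuple $S=(S_1,\dots,S_J)$ of subsets of $\mathbb Z_N$ with $|S_j|=K_j$. Let $V_j$ be the space of vectors supported in $S_j$, and let $V_S=\prod_jV_j$. The entries of $h_j$ on $S_j$ are its *taps*. For $T\subseteq[J]$, define on $\mathbb R^N\times V_S$

$$\Phi_T(s,h)=(sh_j)_{j\in T},\qquad \Phi=\Phi_{[J]}.$$

We put $K(T)=\sum_{j\in T}K_j$ and $M(T)=\sum_{j\in T}M_j$. *Generic* means outside a proper algebraic subset.

We use standard facts about semialgebraic sets [10, Chapters 2 and 9]. Such a set has positive measure exactly when it has an interior point. Semialgebraic maps do not increase dimension. If all fibers of a semialgebraic surjection $Y\to Z$ have dimension at most (at least) $k$, then $\dim Y$ is at most (at least) $\dim Z+k$. The set over which the fibers have a given dimension is semialgebraic.

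## 3. Bounds

Let $A_j\in\mathbb R^{M_j\times N}$ and $Ax=(A_1x_1,\dots,A_Jx_J)$. We call $x\in\mathcal X$ *recoverable* if no other $x'\in\mathcal X$ has $Ax'=Ax$. We apply the same word to parameters $(s,h)$ that produce such an $x$.

### 3.1 Universal Recovery

As in [1, Proposition 1], recovering every signal requires $M_j\ge N$ for all $j$. If $0\ne v\in\ker A_j$, take $h_j$ invertible and $s=h_j^{-1}v$. Doubling $h_j$ then changes $x$ but not $Ax$.

### 3.2 Almost Sure Recovery

**Definition 2 (Almost Sure Achievability).** A tuple $(M_1,\dots,M_J)$ is *achievable* if there are fixed matrices $A_j$ such that, for every pattern $S$, Lebesgue almost every $(s,h)\in\mathbb R^N\times V_S$ is recoverable.

For $T\subseteq[J]$ define

$$\delta(T)=\max_{d\mid N}\Big\{d-\sum_{j\in T}\big((-K_j)\bmod d\big)\Big\},\tag{2}$$

where residues lie in $\{0,\dots,d-1\}$. In particular $\delta(\emptyset)=N$, $\delta(\{j\})=K_j$, and $\delta(T)\ge1$ always.

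**Theorem 1.** *A tuple $(M_1,\dots,M_J)$ is achievable if and only if*

$$M(\Gamma)\ \ge\ K(\Gamma)+\delta([J]\setminus\Gamma)\quad\text{for every nonempty }\Gamma\subseteq\{j:M_j<N\}.\tag{3}$$

*If (3) holds, almost every choice of matrices works. If (3) fails, then for every choice of matrices there is a pattern on which almost every $(s,h)$ is unrecoverable.*

Thus (3) is also the exact region for any one probability law that gives each pattern positive probability and has a density on each pattern.

**Corollary 1.** *In the two-sensor model of [1], a pair is achievable if and only if*

$$M_1,M_2\ge\min\{K+1,N\},\qquad M_1+M_2\ge\min\{N+K+1,2N\}.\tag{4}$$

*If (4) fails, then for any matrices there is at most one support of $h$ on which the recoverable $(x_1,h)$ have positive measure.*

The proofs occupy the rest of this section.

### 3.3 The Ambiguity Left by a Set of Sensors

Replacing $(s,h_j)$ by $(sg^{-1},gh_j)$ does not change $x_j$. The vectors $g$ that respect the supports of the sensors in $T$ form the linear space

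$$W_T(h)=\{g: gh_j\in V_j\text{ for all }j\in T\},$$

which contains $e$. It is the kernel of a matrix whose entries are linear in $h$. Its minimum dimension $\delta_S(T)$ is therefore attained for generic $h$, and is the same over $\mathbb R$ and $\mathbb C$.

For invertible $s$, the equations $\dot s h_j+s\dot h_j=0$ $(j\in T)$ say that $g=\dot s s^{-1}\in W_T(h)$ and $\dot h_j=-gh_j$. Hence, generically,

$$\operatorname{rank}d\Phi_T=N+K(T)-\delta_S(T).\tag{5}$$

**Lemma 1.** *For arbitrary nonempty supports $S_j$,*

$$\delta_S(T)=\max_{H}\Big\{|H|-\sum_{j\in T}\big(|S_j+H|-|S_j|\big)\Big\},\tag{6}$$

*where $H$ ranges over the subgroups of $\mathbb Z_N$. The maximum of $\delta_S(T)$ over all patterns is $\delta(T)$.*

Subgroups enter as they do in Kneser's addition theorem [11]. For $|T|=2$, the lemma concerns the dimension of a Hadamard product of two linear spaces, for which Bernstein [12] gave a matroid formula. The proof below handles every $T$. Its perturbation step is the classical one for matrix spaces of bounded rank [13].

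**Proof.** The case $T=\emptyset$ is immediate. Otherwise work over $\mathbb C$, and write $V=\bigoplus_{j\in T}V_j$, $W=W_T$ and $\delta=\delta_S(T)$.

If $g$ is supported in $H$, then $gh_j$ is supported in $S_j+H$. Membership in $W(h)$ thus imposes at most $\sum_j(|S_j+H|-|S_j|)$ linear conditions on such a $g$. This proves "$\ge$" in (6). It remains to find a subgroup that gives equality.

Let $U\subseteq V$ be the Zariski open set where $\dim W(h)=\delta$. For frequencies $k,l$, let

$$Z_{kl}=\{h\in U:\hat g[k]=\hat g[l]\text{ for all }g\in W(h)\}.$$

This set is Zariski closed in $U$, because the condition says that appending one row to a matrix of constant rank does not raise the rank. Write $k\sim l$ if $Z_{kl}=U$. This is an equivalence relation. Let $\mathcal A$ be the algebra of vectors whose DFT is constant on each class. Then $W(h)\subseteq\mathcal A$ for all $h\in U$.

The modulation $(\mu g)[n]=e^{2\pi\mathrm in/N}g[n]$ preserves supports and convolutions. Hence $\mu U=U$ and $W(\mu h)=\mu W(h)$. Since $\mu$ shifts frequencies by one, $\sim$ is translation invariant, and its classes are the cosets of a subgroup. Consequently $\mathcal A$ consists of all vectors supported in some subgroup $H$.

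Fix $h\in U$ outside the finitely many proper subsets $Z_{kl}$. The space $W(h)$ contains $e$, and the DFTs of its elements separate the classes. It therefore generates $\mathcal A$ as an algebra.

Let $E=\bigoplus_{j\in T}\mathbb C^{S_j+H}$. For $v\in V$ define

$$L_v:\mathcal A\to E/V,\qquad L_v(g)=gv+V.$$

This map is linear in $v$. For $v\in U$ its kernel is $W(v)$, so its rank is $\rho=|H|-\delta$.

We claim that $L_v(g)\in\operatorname{im}L_h$ for all $v\in V$ and $g\in W(h)$. Suppose not, and choose $g_1,\dots,g_\rho$ whose images form a basis of $\operatorname{im}L_h$. For small $t\neq0$, the vectors

$$L_{h+tv}(g_1),\ \dots,\ L_{h+tv}(g_\rho),\qquad t^{-1}L_{h+tv}(g)=L_v(g)$$

are independent. This is impossible, since $h+tv\in U$.

By the claim, $Y=V+\mathcal Ah$ is stable under multiplication by $W(h)$, and hence by $\mathcal A$. It contains $V$, so it contains all shifts of $V$ by elements of $H$. These span $E$. Thus $L_h$ is onto and $|H|-\delta=\dim E-\dim V$, which proves (6).

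Finally, if $|H|=d$, the least possible value of $|S_j+H|$ is $d\lceil K_j/d\rceil$. The sets $S_j$ can be chosen independently, and this gives (2). ∎

### 3.4 Achievability

**Proposition 1.** *If (3) holds, almost every $A$ satisfies Definition 2.*

**Proof.** Rescaling $s$ lets us set one tap to $1$, so $\dim\mathcal X\le N+K([J])-1$.

Fix a pattern $S$ and a nonempty $\Gamma\subseteq\{j:M_j<N\}$. Let $T=[J]\setminus\Gamma$, let $\rho$ be the rank in (5), and put

$$D=N+K([J])-1-\rho=K(\Gamma)+\delta_S(T)-1.$$

By Lemma 1 and (3), $D<M(\Gamma)$.

Let $Z$ be the set of $z$ for which the fiber $\{x'\in\mathcal X:x'_T=z\}$ has dimension greater than $D$. These fibers include signals of all patterns. The bound on $\dim\mathcal X$ shows that $Z$ is empty or has dimension less than $\rho$. The image under $\Phi_T$ of any nonempty open set has dimension $\rho$. Hence $\Phi_T^{-1}(Z)$ has no interior and is null.

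Fix $(s,h)$ outside these null sets for all $\Gamma$, with nonzero taps, and let $x=\Phi(s,h)$. The signals $x'\in\mathcal X$ that differ from $x$ at exactly the sensors in $\Gamma$ form a set of dimension at most $D$. For each of them, $Ax'=Ax$ imposes $M(\Gamma)>D$ independent linear conditions on $A$. The set of such pairs $(x',A)$ therefore has smaller dimension than the space of matrices, and its projection to that space is null.

When $M_j\ge N$, almost every $A_j$ is injective, so no other sets $\Gamma$ need be considered. Thus $x$ is recoverable for almost every $A$. Fubini's theorem and the finiteness of the set of patterns complete the proof. ∎

### 3.5 The Converse

Counting dimensions does not exclude tuples that miss (3) by one. For these we use the parity of the number of real preimages, an idea familiar from the study of injective real polynomial maps [14].

**Lemma 2.** *Let $O\subseteq\mathbb R^n$ be Zariski open, and let $G:O\to\mathbb R^m$ be a real rational map whose denominators do not vanish on $O$. Suppose that $B\subseteq O$ is a nonempty Euclidean open set with $G^{-1}(G(\theta))=\{\theta\}$ for all $\theta\in B$. Then $m\ge n$. If $m=n$, then $G(B)$ has an interior point and $\mathbb R^n\setminus G(O)$ is null.*

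**Proof.** On some ball in $B$, the map $G$ has constant rank and is injective. That rank must be $n$. So $m\ge n$, and $G(B)$ has an interior point if $m=n$.

Assume $m=n$. Write $O=\{f\ne0\}$ for a real polynomial $f$ divisible by the denominators. Then $G$ extends to a dominant map from $\{f\neq0\}\subseteq\mathbb C^n$ to $\mathbb C^n$. Its generic fibers all have the same finite cardinality $\kappa$ [15, Proposition 7.16].

Over a real point, the nonreal preimages occur in conjugate pairs. A generic point in the interior of $G(B)$ has exactly one real preimage, so $\kappa$ is odd. Hence every generic real point has a preimage in $O$. ∎

**Proposition 2.** *If (3) fails, then for every $A$ there is a pattern whose recoverable parameters form a null set.*

**Proof.** Suppose instead that the recoverable parameters have positive measure for every pattern. They form a semialgebraic set, so they have nonempty interior.

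Let $\Gamma$ violate (3), put $T=[J]\setminus\Gamma$, and pick $\nu\in\Gamma$. Choose the supports for $j\in T$ so that $\delta_S(T)=\delta(T)$, and those for $j\in\Gamma\setminus\{\nu\}$ arbitrarily. Complete these choices in three ways:

$$S_\nu=\{0,\dots,K_\nu-1\},\qquad S'_\nu=\{1,\dots,K_\nu\},\qquad S^+_\nu=S_\nu\cup S_\nu'.$$

We will find a recoverable signal of pattern $S$ that shares its measurements with a different signal of pattern $S'$. The tuple $S^+$ is auxiliary.

*Step 1: we have $K_\nu<N$ and $\delta_S([J])=\delta_{S'}([J])=\delta_{S^+}([J])=1$.*

Let $q=\delta_S([J]\setminus\{\nu\})\ge1$. An interval $I$ of length $k\le N$ satisfies $|I+H|-k=\min\{k(|H|-1),N-k\}$. So if sensor $\nu$ has support $I$, formula (6) for all $J$ sensors gives the value

$$\max\{1,\ q-N+k\}.\tag{7}$$

Take an open set of recoverable parameters of pattern $S$ on which $A\Phi$ has constant rank. There $\Phi$ is constant on the fibers of $A\Phi$, so

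$$\operatorname{rank}d\Phi\le\operatorname{rank}d(A\Phi)\le\operatorname{rank}d\Phi_{[J]\setminus\{\nu\}}+M_\nu .$$

By (5) and (7), this gives $M_\nu\ge\min\{K_\nu+q-1,N\}$. Since $M_\nu<N$, we obtain $K_\nu+q\le N$. Hence $K_\nu<N$, and (7) equals $1$ for both $k=K_\nu$ and $k=K_\nu+1$.

*Step 2: generic filters of pattern $S$ cannot be moved into pattern $S'$.*

Let $W(h)$ and $W^+(h)$ denote $W_{[J]}(h)$ for the supports $S$ and $S^+$ respectively. We show that

$$W^+(h)=\mathbb Re\quad\text{for generic }h\in V_S.\tag{8}$$

Otherwise there is an open subset of $V_S$ on which $W(h)=\mathbb Re$ and $W^+(h)$ has constant dimension at least $2$. After shrinking it, choose $w(h)\in W^+(h)\setminus\mathbb Re$ depending smoothly on $h$. Then $w(h)h$ lies in $V_{S^+}$ but outside the hyperplane $V_S$. So

$$(h,t)\mapsto(e+tw(h))h$$

is a local diffeomorphism into $V_{S^+}$ at $t=0$. For small $t$, the vector $g=e+tw(h)$ is invertible and $W^+(gh)=g^{-1}W^+(h)$. Thus $\dim W^+\ge2$ on a nonempty open subset of $V_{S^+}$, contrary to Step 1.

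*Step 3: each of $S$ and $S'$ produces almost every measurement vector for $\Gamma$.*

Choose a minor of size $N-\delta(T)$, not identically zero, in the matrix defining $W_T(h)$. It depends only on $h_T=(h_j)_{j\in T}$. Where it is nonzero, Cramer's rule gives a linear bijection

$$\mathbb R^{\delta(T)}\to W_T(h),\qquad a\mapsto g=g(h_T,a),$$

which is rational in $h_T$. If $T=\emptyset$, take $g=a$.

Consider variables $\theta=(s,h_T,a,u)$, where $u=(u_j)_{j\in\Gamma}$, $u_j\in V_j$, and the first tap of $u_\nu$ equals $1$. Define

$$p(\theta)=\big(sg^{-1},\,(gh_j)_{j\in T},\,u\big)\in\mathbb R^N\times V_S,$$

$$G(\theta)=\big(s,\ h_T,\ (A_j(sg^{-1}u_j))_{j\in\Gamma}\big).$$

The signal $\Phi(p(\theta))$ has components $sh_j$ for $j\in T$ and $sg^{-1}u_j$ for $j\in\Gamma$. Hence $G(\theta)$ determines all its measurements.

Let $O$ be the Zariski open set where the chosen minor is nonzero, $s$ and $g$ are invertible, and the filters of $p(\theta)$ have nonzero taps and satisfy $W=\mathbb Re$.

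Take a generic point $(s,h)$ in the interior of the recoverable set, and rescale it to $(s/c,ch)$ so that the first tap of $h_\nu$ is $1$. It then equals $p(\theta_0)$ for some $\theta_0\in O$ with $g=e$. On a small ball $B\subseteq O$ around $\theta_0$, the parameters $p(\theta)$ are recoverable. By (8), we may also assume that their filters satisfy $W^+=\mathbb Re$.

Suppose that $\theta\in B$, $\tilde\theta\in O$ and $G(\theta)=G(\tilde\theta)$. The two signals have the same measurements, so they coincide. This gives $g^{-1}u_j=\tilde g^{-1}\tilde u_j$ for $j\in\Gamma$. Therefore

$$w=\tilde gg^{-1}\ \text{ carries every filter of }p(\theta)\text{ to the corresponding filter of }p(\tilde\theta).\tag{9}$$

So $w\in\mathbb Re$, and the normalized tap forces $w=e$. Hence $\tilde\theta=\theta$, and Lemma 2 applies.

The domain and target of $G$ have dimensions

$$n=N+K(T)+\delta(T)+K(\Gamma)-1,\qquad m=N+K(T)+M(\Gamma).$$

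Since $\Gamma$ violates (3), $m\le n$. Lemma 2 gives $m=n$, and shows that $G(B)$ has interior and $G(O)$ has full measure. This argument did not use (8). It therefore applies equally to $S'$, giving a map $G'$ into the same target space whose image $G'(O')$ has full measure.

*Step 4: the contradiction.*

There are $\theta\in B$ and $\tilde\theta\in O'$ with $G(\theta)=G'(\tilde\theta)$. Both signals belong to $\mathcal X$ and have the same measurements. The first is recoverable, so they coincide.

As in (9), a single $w$ carries the filters of the first to those of the second. The latter lie in $V_{S'}\subset V_{S^+}$, so $w\in W^+=\mathbb Re$. But a scalar cannot change the support $S_\nu$ into $S'_\nu$. ∎

Propositions 1 and 2 prove Theorem 1.

**Proof of Corollary 1.** For $(K_1,K_2)=(1,K)$, the right side of (3) is $K+1$ for each singleton and $N+K+1$ for $\{1,2\}$. If one $M_j\ge N$, the sum condition in (4) follows from the individual conditions. So (3) and (4) agree.

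If (4) fails, then $M_2\le K$, or $M_1\le K$, or $M_1+M_2\le N+K$. For each support of $h$ use, respectively, the map

$$(x_1,h)\mapsto(x_1,A_2(hx_1)),\quad (x_2,h)\mapsto(x_2,A_1(h^{-1}x_2)),\quad (x_1,h)\mapsto(A_1x_1,A_2(hx_1)).$$

Restrict it to invertible arguments with nonzero taps. It has $N+K$ variables and at most $N+K$ components.

Suppose that two supports had recoverable sets of positive measure. By Lemma 2, a recoverable signal of the first would share its measurements with a signal of the second. These signals differ, because $h=x_1^{-1}x_2$ determines the support. This is a contradiction. ∎

The exceptional support can occur. Take $N=5$ and $K=1$, and let the two sensors sample the positions $\{2,3,4\}$ and $\{0,1,3\}$. For delay $0$, the six samples range over an open set and generically determine the signal. Every other delay forces a $2\times2$ determinant of samples to vanish. So almost all signals with delay $0$ are recoverable from $N+K$ measurements, and the converse cannot hold for every law concentrated on one support.

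## 4. Distributed Sensing Algorithm

We now attain (4) with explicit matrices and an efficient decoder. An *operation* is an exact real addition, subtraction, multiplication, division, comparison or rounding. The decoder may use $\pi$ and the $4N$-th roots of unity as constants.

We use the following theorem of Håstad, Just, Lagarias and Schnorr [16]. Given $t\in\mathbb R^n$ and $k\in\mathbb N$, in $O(n^3(n+k))$ operations one can either find a nonzero $b\in\mathbb Z^n$ with $\langle b,t\rangle=0$, or certify that no such $b$ has norm below $2^k$.

Lattice methods have been used before for noiseless recovery, for example in [17]. Here they find the annihilating filter, whose coefficients are algebraic integers even though the taps are arbitrary. The plan of sending the low frequencies from both sensors and dividing the rest comes from [1].

**Proposition 3.** *In the two-sensor model of [1], every pair satisfying (4) is achieved by explicit matrices. For every support, a decoder using $N^{O(1)}$ operations recovers almost every signal from their exact measurements.*

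**Proof.** If $K\ge N-1$, both sensors send everything. Otherwise, by leaving measurements unused, we may assume that $K+1\le M_j\le N$ and $M_1+M_2=N+K+1$. Put $\zeta=e^{-2\pi\mathrm i/N}$ and $m=\lceil K/2\rceil$, so that $0<m<N/2$.

*Sensing.* Both sensors send their DFT coefficients at frequencies $0,\dots,m-1$. If $K$ is even, both also send frequency $m$. If $K$ is odd, a sensor with $M_j\ge K+2$ sends frequency $m$, and the other sends only its real part. Such a sensor exists because $M_1+M_2\ge2K+3$.

In both cases $N-2m-1$ measurements remain. This is the number of real coordinates in the frequencies $m<k\le N/2$. List these coordinates by frequency. Sensor 1 spends its remaining measurements on an initial segment, and sensor 2 takes the rest. If this splits a frequency $k$, the sensors send $\operatorname{Re}\hat x_1[k]$ and $\operatorname{Re}(\omega\hat x_2[k])$, where $\omega=e^{\mathrm i\pi/(2N)}$.

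*A relation that determines the support.* Assume that the entries of $x_1$ and the taps of $h$ are algebraically independent over $\mathbb Q(\pi)$. This holds almost everywhere, and it implies that $\hat x_1$ and $\hat h$ have no zeros. By division and conjugate symmetry, the decoder knows

$$\eta_k=\hat h[m-K+k],\qquad 0\le k<K.$$

Write

$$P(\lambda)=\prod_{n\in\operatorname{supp}h}(\lambda-\zeta^n)=\lambda^K-\sum_{k<K}p_k\lambda^k.$$

Then $p_k\in\mathbb Z[\zeta]$, $p_0\ne0$, and $\hat h[m]=\ell(\eta):=\sum_kp_k\eta_k$. For odd $K$ we also have $\overline{\hat h[m]}=\ell'(\eta):=\sum_k\bar p_k\eta_{K-1-k}$.

The remaining data at frequency $m$ satisfy one of the three relations below. In the last column, $c$ is a scalar, $\alpha,\beta$ are linear forms in $\eta$, and $Q$ is a quadratic form in $\eta$, all over $\mathbb Z[\zeta]$.

| Case | Known data | True relation | Relation sought |
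|---|---|---|---|
| $K$ even | $y=\hat h[m]$ | $y=\ell$ | $cy=\alpha$ |
| $K$ odd | $z=\hat x_1[m]$, $y=2\operatorname{Re}\hat x_2[m]$ | $y=z\ell+\bar z\ell'$ | $cy=z\alpha+\bar z\beta$ |
| $K$ odd | $z=\hat x_2[m]$, $y=2\operatorname{Re}\hat x_1[m]$ | $\ell\ell'y=z\ell'+\bar z\ell$ | $Qy=z\alpha+\bar z\beta$ |

The map from the taps to $\eta$ is an invertible scaled Vandermonde matrix. Also, $\hat x_1[m]$ and $\hat x_1[-m]$ are independent linear forms in $x_1$. Hence $\eta_0,\dots,\eta_{K-1}$, together with $z,\bar z$ when present, are algebraically independent over $\overline{\mathbb Q}$.

We may therefore substitute the true relation into any nonzero relation of the form sought and compare coefficients. In the first two rows this gives $c\ne0$ and $\ell=\alpha/c$. In the third it gives $Q=\ell\alpha=\ell'\beta$, so $\alpha\neq0$ and $\ell=Q/\alpha$ by polynomial division. Thus any such relation yields $P$, and the tests $P(\zeta^n)=0$ yield the support.

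*Finding a relation.* Expand the unknown coefficients in the basis $1,\zeta,\dots,\zeta^{\varphi(N)-1}$ of $\mathbb Z[\zeta]$. We then need an integer relation among $O(K^2N)$ known complex numbers $t_b$. Since $\pi$ is transcendental over the field generated by $\overline{\mathbb Q}$ and the parameters, the real numbers $\operatorname{Re}t_b+\pi\operatorname{Im}t_b$ have exactly the same integer relations.

Each coefficient of the true relation is a signed sum of at most $4^K$ powers of $\zeta$. The cyclotomic polynomial has coefficients of size at most $2^N$, so long division shows that each power has coordinates of size $2^{O(N^2)}$. A relation of norm $2^{O(N^2)}$ therefore exists, and [16] finds some nonzero relation in $N^{O(1)}$ operations.

*Reconstruction.* A Vandermonde system now gives the taps. The identity $\hat x_2=\hat h\,\hat x_1$ gives both signals at every frequency sent in full by either sensor. At a split frequency, the two real equations for $\hat x_1[k]$ have determinant $\pm\operatorname{Im}(\omega\hat h[k])$. No number $\omega\zeta^n$ is real, so this is a nonzero linear form in the taps with algebraic coefficients, and it does not vanish.

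*Uniqueness in $\mathcal X$.* Given the support, we have expressed the parameters as rational functions of the measurements over $\overline{\mathbb Q}$. The measurements therefore have transcendence degree $N+K$ over $\overline{\mathbb Q}(\pi)$. The matrices have algebraic entries, so the $N+K$ parameters of any $x'\in\mathcal X$ with the same measurements are also algebraically independent over that field. The decoder is then correct for $x'$ as well, and $x'=x$. ∎

This is a result in exact arithmetic. We make no claim that the decoder tolerates noise.

## 5. Application

Two microphones in a multipath environment both receive filtered versions of the source, so neither signal need be a sparse filtering of the other. In the noiseless circular model with $K_1$ and $K_2$ paths, Theorem 1 gives the exact region

$$M_1,M_2\ge\min\{K_1+K_2,N\},\qquad M_1+M_2\ge\min\{N+K_1+K_2,2N\}.$$

For larger arrays the block length matters. Take three sensors with ten paths each, all using fewer than $N$ measurements. Formula (2) gives the following exact conditions.

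| Block length | Each sensor | Each pair | All three |
|---|---|---|---|
| $N=100$ | $\ge20$ | $\ge30$ | $\ge130$ |
| $N=101$ | $\ge11$ | $\ge30$ | $\ge131$ |

When $N=100$, two of the filters may be supported on the subgroup of order $10$. Their outputs then leave a ten-dimensional ambiguity in the source, which the third sensor must resolve.

For prime $N$ and $K_j\le N/2$, we have $\delta(T)=1$ whenever $|T|\ge2$. In an array of at least three sensors, sensor $j$ can then use only $K_j+1$ measurements if the others send enough.

## 6. Conclusions

We determined the almost sure sampling region for any number of sensors that observe a real source through sparse circular filters and take noiseless linear measurements. In the model of [1], the optimal overhead in (1) is $r=1$ for every $K$, and explicit matrices attain it with polynomially many exact arithmetic operations. For general networks, our achievability proof uses generic matrices and gives no efficient decoder. Efficient decoding in that setting, and stability near the boundary of the region, remain open.

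## References

[1] A. Hormati, O. Roy, Y. M. Lu and M. Vetterli, "Distributed sensing of signals under a sparse filtering model," *Proc. SampTA*, 2009.

[2] A. Hormati, O. Roy, Y. M. Lu and M. Vetterli, "Distributed sampling of signals linked by sparse filtering: theory and applications," *IEEE Trans. Signal Process.* 58(3), 2010.

[3] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory* 19, 1973.

[4] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403.

[5] Y. Rong, Y. Wang and Z. Xu, "Almost everywhere injectivity conditions for the matrix recovery problem," arXiv:1707.09112.

[6] P. Breiding, F. Gesmundo, M. Michałek and N. Vannieuwenhoven, "Algebraic compressed sensing," arXiv:2108.13208.

[7] Z. Xu, "The minimum number of measurements for almost-everywhere complex phase retrieval," arXiv:2608.15003.

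[8] S. Mulleti, K. Lee and Y. C. Eldar, "Identifiability conditions for compressive multichannel blind deconvolution," arXiv:2001.00613.

[9] Y. Li, K. Lee and Y. Bresler, "A unified framework for identifiability analysis in bilinear inverse problems with applications to subspace and sparsity models," arXiv:1501.06120.

[10] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[11] M. Kneser, "Abschätzung der asymptotischen Dichte von Summenmengen," *Math. Z.* 58, 1953.

[12] D. I. Bernstein, "Generic symmetry-forced infinitesimal rigidity: translations and rotations," arXiv:2003.10529.

[13] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.* 37, 1962.

[14] A. Białynicki-Birula and M. Rosenlicht, "Injective morphisms of real algebraic varieties," *Proc. Amer. Math. Soc.* 13, 1962.

[15] J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992.

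[16] J. Håstad, B. Just, J. C. Lagarias and C. P. Schnorr, "Polynomial time algorithms for finding integer relations among real numbers," *SIAM J. Comput.* 18, 1989.

[17] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," *Proc. NeurIPS*, 2018.
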